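\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ent}[3]{\langle #1|#2|#3\rangle}

\begin{document}

\title{Optimal continuity of quantum Markov chains in their marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum Markov chain $\rho_{ABC}$ is determined by its marginals $\rho_{AB}$ and $\rho_{BC}$. If the marginals of two chains are $\eps$-close in trace norm, then the chains are $O(\sqrt{\eps})$-close, by a theorem of Gao and Yu. Classical chains are $O(\eps)$-close. We determine the true exponent in the quantum case.
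\begin{itemize}
\item For every dimension $d_B$ of the middle system, the optimal exponent is exactly $\frac{d}{2d-1}$, where $d=\lfloor\sqrt{d_B}\rfloor$. It takes the values $1,\frac23,\frac35,\frac47,\dots$ and drops at each perfect square.
\item If the two chains have the same marginal on $B$, the optimal dimension-independent exponent is $\frac23$.
\item In general, the worst case over all dimensions is of order between $\sqrt{\eps}/\log^{3/2}(1/\eps)$ and $\sqrt{\eps}/\log(1/\eps)$. Thus the square-root bound is not tight, but its exponent cannot be raised.
\end{itemize}
As an application, in fixed dimensions, tomography of a quantum Markov chain to accuracy $\eta$ by non-adaptive single-copy measurements of its marginals takes $\tilde\Theta(\eta^{-(4-2/d)})$ copies. The continuity exponents are the same for chains of any length.
\end{abstract}

\section{Introduction}

Experiments on composite quantum systems usually give access to small subsystems, and only with limited precision. It is therefore important to know when the marginals determine the global state, and how an error in the marginals propagates.

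Quantum Markov chains are a basic class of mixed states that are determined in this way. A state $\rho_{ABC}$ is a quantum Markov chain if it satisfies the following equivalent conditions \cite{Pet86,HJPW04}.
\begin{itemize}
\item The conditional mutual information $I(A:C|B)_\rho$ vanishes.
\item Some channel from $B$ to $BC$ maps $\rho_{AB}$ to $\rho_{ABC}$.
\item The Petz map does so: $\rho_{ABC}=\rho_{BC}^{1/2}\rho_B^{-1/2}\rho_{AB}\rho_B^{-1/2}\rho_{BC}^{1/2}$.
\end{itemize}
By the last condition, two chains with the same marginals on $AB$ and $BC$ coincide.

Suppose now that the marginals of two chains $\rho$ and $\sigma$ are only close. Write $\eps_S=\|\rho_S-\sigma_S\|_1$ for a subsystem $S$. For classical chains, replacing one factor at a time gives $\|\rho-\sigma\|_1\le\eps_{AB}+\eps_{BC}+\eps_B$. For quantum chains, an entropic argument of Kim \cite{Kim14} gives a square-root bound with additional logarithmic factors. Gao and Yu \cite[Corollary 3.10]{GY22} proved the dimension-independent estimate
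\begin{equation}\label{eq:GY}
\|\rho-\sigma\|_1\le 2\big(\sqrt{\eps_{AB}}+\sqrt{\eps_{BC}}+\sqrt{\eps_B}\big),
\end{equation}
together with a linear estimate for infidelity. The latter gives nearly optimal tomography with joint measurements, and it was recently used for equivalence testing in \cite{SST26}. In contrast, \eqref{eq:GY} leads to a tomography bound that scales as the inverse fourth power of the accuracy. To our knowledge, \eqref{eq:GY} is the best uniform bound in the literature, and no example was known in which the classical linear bound fails.

Several related questions have been studied. The exact marginal problem for Markov states is treated in \cite{LZ26}, and Petz recovery is compared with linear reconstruction in \cite{HCDP17}. The works \cite{ILW08,FR15} concern states with small conditional mutual information, whereas both of our states are exact chains. Yu, Shi, Chiribella and Zhao \cite{YSCZ26} consider a fixed state that is determined by its marginals among \emph{all} states. They show that such a state obeys a power law, and that its optimal exponent never lies strictly between $\frac12$ and $1$. For pairs of Markov chains we find infinitely many optimal exponents in that interval.

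\subsection{Our results}

We ask the following question.

\vspace{1mm}\emph{If the marginals of two quantum Markov chains on $AB$ and on $BC$ are $\eps$-close in trace norm, how far apart can the chains be?}
\vspace{1mm}

Let $\omega_D(\eps)$ be the supremum of $\|\rho-\sigma\|_1$ over pairs of quantum Markov chains with $d_B=D$, with arbitrary finite $d_A,d_C$, and with $\eps_{AB},\eps_{BC}\le\eps$. Throughout the paper we write
\[
d=\lfloor\sqrt D\rfloor,\qquad \gamma=\frac{d}{2d-1}.
\]

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for every $D\ge1$,
\[
\omega_D(\eps)\le C D^5\eps^{\gamma}\quad\text{for all }\eps>0,
\qquad
\omega_D(\eps)\ge\frac{\eps^{\gamma}}{56\,d^{3/2}}\quad\text{for }0<\eps\le4^{-d}.
\]
The lower bound holds already when $A$ and $C$ are classical bits.
\end{thm}

So the classical linear behaviour holds for $d_B\le3$. The exponent is $\frac23$ for $4\le d_B\le8$, it is $\frac35$ for $9\le d_B\le15$, and it tends to $\frac12$.

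\vspace{1mm}\emph{What can be said with no dependence on the dimensions?}
\vspace{1mm}

Of the three square roots in \eqref{eq:GY}, only the one for the middle system is needed.

\begin{thm}\label{main-2}
Any two quantum Markov chains satisfy
\[
\|\rho-\sigma\|_1\le 17\max\big\{\eps_{AB},\ \eps_{BC},\ (\eps_{AB}\eps_{BC})^{1/3}\big\}+3\sqrt{\eps_B}.
\]
Conversely, for all $x,y\in(0,1]$ there are two chains with $d_B=4$, $\rho_B=\sigma_B$, $\eps_{AB}\le x$, $\eps_{BC}\le y$ and $\|\rho-\sigma\|_1\ge\max\{x,y,(xy)^{1/3}\}$.
\end{thm}

The exponent of $\eps_B$ cannot be raised, by Theorem \ref{main}. Nevertheless, the worst case $\omega_\infty=\sup_D\omega_D$ is smaller than the square root.

\begin{thm}\label{main-3}
There are absolute constants $c,C>0$ such that, for $0<\eps\le\frac12$,
\[
\frac{c\,\sqrt\eps}{\log^{3/2}(1/\eps)}\le\omega_\infty(\eps)\le\frac{C\sqrt\eps}{\log(1/\eps)}.
\]
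\end{thm}

We do not determine the exact power of the logarithm, and we have not optimized the factor $D^5$ in Theorem \ref{main}.

The exponent $\gamma$ has an operational meaning. In a \emph{non-adaptive marginal scheme}, each copy of the state is measured separately by a POVM that is fixed in advance and acts on $AB$ or on $BC$.

\vspace{1mm}\emph{How many copies does such a scheme need to estimate every quantum Markov chain within trace norm $\eta$, with probability at least $2/3$?}
\vspace{1mm}

\begin{thm}\label{main-4}
Fix $d_A,d_C\ge2$ and $d_B=D$. As $\eta\to0$, the number of copies needed is $O(\eta^{-(4-2/d)})$ and $\Omega(\eta^{-(4-2/d)}/\log(1/\eta))$. If $D$ is not a perfect square, it is $\Theta(\eta^{-(4-2/d)})$.
\end{thm}

In fixed dimensions, $O(\eta^{-2})$ copies suffice for non-adaptive measurements on all of $ABC$, and $\tilde O(\eta^{-2})$ copies suffice for joint measurements on many copies of the marginals \cite{GY22}. The higher cost appears only when both restrictions are imposed. Its exponent approaches the fourth power that comes from \eqref{eq:GY}.

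Finally, call a state on $\cH_1\ten\cdots\ten\cH_m$ a quantum Markov chain if $I([1,k-1]:[k+1,m]\,|\,k)=0$ for $1<k<m$, where $[i,j]$ denotes the sites $i,\dots,j$. Longer chains cause no further loss in the exponent.

\begin{thm}\label{main-5}
Two quantum Markov chains on $m\ge3$ sites satisfy $\|\rho-\sigma\|_1\le2\sum_{k=2}^{m-1}\eps_{[k-1,k+1]}$. Hence, if the interior sites have dimension at most $D$ and all marginals on two adjacent sites are $\eps$-close, then $\|\rho-\sigma\|_1=O(mD^5\eps^\gamma)$. The exponent $\gamma$ is optimal for every $m$.
\end{thm}

\section{Preliminaries}

\subsection{Norms and notation}

All spaces are finite-dimensional, and an operator on a subsystem is extended by the identity. We write $\|\cdot\|_p$ for the Schatten norms, $\|\cdot\|$ for the operator and vector norms, and $\re X=(X+X^\dag)/2$. The symbol $\lesssim$ hides an absolute constant. For two states we put $\Delta=\rho-\sigma$. Note that $\eps_B\le\min\{\eps_{AB},\eps_{BC}\}$.

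Let $X$ act on $B$ and some other systems, and let $x,y\in\cH_B$ be unit vectors. Then $\ent xXy$ is an operator on the other systems, and $\|\ent xXy\|_1\le\|X\|_1$. By H\"older's inequality,
\begin{equation}\label{eq:CS}
\|\ent xXy\|_1\le\sqrt{\ent x{X_B}x\,\ent y{X_B}y}\qquad\text{if }X\ge0.
\end{equation}

\subsection{Previous results}

\begin{lemma}[\cite{HJPW04}]\label{HJPW}
A state $\rho_{ABC}$ is a quantum Markov chain if and only if there are a decomposition $\cH_B=\bigoplus_k L_k\ten R_k$ and positive semidefinite operators $\alpha_k$ on $AL_k$ and $\beta_k$ on $R_kC$ such that $\rho=\bigoplus_k\alpha_k\ten\beta_k$.
\end{lemma}

With $a_k=\tr_A\alpha_k$ and $b_k=\tr_C\beta_k$, the marginals are
\begin{equation}\label{eq:marg}
\rho_{AB}=\bigoplus_k\alpha_k\ten b_k,\qquad \rho_{BC}=\bigoplus_k a_k\ten\beta_k,\qquad\rho_B=\bigoplus_k a_k\ten b_k.
\end{equation}
Adding a small multiple of the identity to each $\alpha_k$ and $\beta_k$ and normalizing shows that invertible chains are dense among all chains. Our upper bounds are continuous in the states, so we prove them for invertible $\rho$ and $\sigma$.

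\begin{lemma}[\cite{PS70}, {\cite[Lemma 3.1]{GY22}}]\label{root}
For $X,Y\ge0$ we have $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$. For two quantum Markov chains,
\[
\|\rho^{1/2}-\sigma^{1/2}\|_2\le\sqrt{\eps_{AB}}+\sqrt{\eps_{BC}}+\sqrt{\eps_B}.
\]
\end{lemma}

The second statement is the lemma of \cite{GY22} combined with the first statement and with the identity $\rho^{1/2}=\rho_{BC}^{1/2}\rho_B^{-1/2}\rho_{AB}^{1/2}$, which follows from \eqref{eq:marg}.

\section{Markov chains with close marginals}

A unitary on $B$ preserves the Markov property. Our examples apply a reflection on $B=L\ten R$ to a product state $\alpha_{AL}\ten\beta_{RC}$. The reflected vector is an alternating sum along a staircase in the product basis. Its terms cancel in pairs in either marginal, while one term survives in the global state.

\begin{lemma}\label{stair}
Let $d\ge2$ and $0<t\le\frac12$. There are quantum Markov chains $\rho,\sigma$, with $A$ and $C$ classical bits and $d_B=d^2$, such that
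\[
\eps_{AB}=\eps_{BC}\le7t^{2d-1},\qquad\|\rho-\sigma\|_1\ge\frac{t^d}{8d^{3/2}}.
\]
\end{lemma}
\begin{proof}
Let $L=R=\mathbb C^d$ with basis $\ket0,\dots,\ket{d-1}$, and let $Z=\sum_{i=0}^{d-1}t^{2i}\in[1,\frac43]$. Put
\[
a=\frac1Z\sum_{i=0}^{d-1}t^{2i}\proj i,\qquad
\ket\psi=\frac1{2\sqrt Z}\Big(\ket0+\frac1{\sqrt d}\sum_{i=1}^{d-1}t^i\ket i\Big),\qquad\psi=\proj\psi.
\]
Since $\ent\psi{a^{-1}}\psi\le\frac12$, we have $\psi\le a/2$. Thus
\[
\alpha=\proj0_A\ten\psi+\proj1_A\ten(a-\psi)
\]
is a state on $AL$ with marginal $a$. Let $\beta$ be the same state on $CR$, and let $\rho=\alpha\ten\beta$. Define
\[
\ket\zeta=\sum_{i=1}^{d-1}\ket{i,d-i}-t\sum_{i=1}^{d-2}\ket{i,d-1-i},\qquad d-1\le\|\zeta\|^2\le\tfrac54d.
\]
Let $\hat\zeta=\zeta/\|\zeta\|$, $\Pi=\proj{\hat\zeta}$, $U=I-2\Pi$ and $\sigma=U\rho U$. For Hermitian $X$ on $B$, we have $X-UXU=2(\Pi X\Pi^\perp+\Pi^\perp X\Pi)$, so
\begin{equation}\label{eq:refl}
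\|X-UXU\|_1=4\|\Pi^\perp X\hat\zeta\|.
\end{equation}

Contracting the first factor of $\zeta$ with $\psi$ gives
\begin{equation}\label{eq:cancel}
(\langle\psi|\ten I)\ket\zeta=\frac1{2\sqrt{dZ}}\Big(\sum_{j=1}^{d-1}t^{d-j}\ket j-\sum_{j=1}^{d-2}t^{d-j}\ket j\Big)=\frac{t}{2\sqrt{dZ}}\ket{d-1}.
\end{equation}
Hence $\|(\psi\ten a)\hat\zeta\|\le\frac14t^{2d-1}$. Also,
\[
\|(a\ten a)\hat\zeta\|^2\le\frac{(d-1)t^{4d}+(d-2)t^{4d-2}}{d-1}\le\frac54t^{4d-2}.
\]
The two blocks of $\rho_{AB}$ are $\psi\ten a$ and $(a-\psi)\ten a$. By \eqref{eq:refl},
\[
\eps_{AB}\le4\Big(\frac14+\frac14+\frac{\sqrt5}2\Big)t^{2d-1}\le7t^{2d-1}.
\]
The vector $\zeta$ is symmetric under the exchange of $L$ and $R$, so $\eps_{BC}=\eps_{AB}$.

The block $A=C=0$ of $\rho$ is $\psi\ten\psi$. By \eqref{eq:cancel}, $\langle\psi,\psi|\zeta\rangle=t^d/(4dZ)$. Since $\zeta\perp\ket{0,0}$, we also have $\|\Pi^\perp\ket{\psi,\psi}\|\ge\langle0,0|\psi,\psi\rangle=1/(4Z)$. Therefore
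\[
\|\rho-\sigma\|_1\ge4\cdot\frac1{4Z}\cdot\frac{t^d}{4dZ\|\zeta\|}\ge\frac{t^d}{8d^{3/2}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{cz}
For $x,y\in(0,1]$ there are quantum Markov chains with $d_B=4$, $\rho_B=\sigma_B$, $\eps_{AB}\le x$, $\eps_{BC}\le y$ and $\|\rho-\sigma\|_1\ge\max\{x,y,(xy)^{1/3}\}$.
\end{lemma}
\begin{proof}
Product states that differ only on $A$, or only on $C$, achieve $x$ and $y$. So assume that the maximum is $(xy)^{1/3}$, that is, $x^2\le y$ and $y^2\le x$.

Let $\ket{\phi_s}=\sqrt{1-s^2}\ket{00}+s\ket{11}$. Let $\rho$ be the pure state $\ket{\phi_s}_{AL}\ket{\phi_t}_{RC}$, and obtain $\sigma$ by applying $I-2\proj{11}$ to $LR$. Then $\rho_B=\sigma_B$ and
\[
\eps_{AB}=4st^2\sqrt{1-s^2},\qquad\eps_{BC}=4s^2t\sqrt{1-t^2},\qquad\|\rho-\sigma\|_1=4st\sqrt{1-s^2t^2}.
\]
Take $s=(y^2/4x)^{1/3}$ and $t=(x^2/4y)^{1/3}$. Then $4st^2=x$, $4s^2t=y$ and $st=(xy/16)^{1/3}$, which gives the claim.
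\end{proof}

\section{Continuity in fixed dimension}

By \eqref{eq:marg}, a Markov chain satisfies the known identities $\rho=\rho_{AB}\rho_B^{-1}\rho_{BC}=\rho_{BC}\rho_B^{-1}\rho_{AB}$. Truncating the inverse is a standard way to stabilize such a formula (compare \cite{HCDP17}). We truncate both products at different thresholds and add them. For each matrix entry, one threshold is placed in a spectral gap of the smaller of the factors $L_k$ and $R_k$. That factor has dimension at most $d$, which is how $d$ enters.

\subsection{Useful lemmata}

In this subsection $\rho$ and $\sigma$ are positive multiples of invertible Markov chains, with $d_B=D$ and $\eps_{AB},\eps_{BC}\le\eps$.

Choose eigenbases of the operators $a_k$ and $b_k$ of $\rho$. Their products form an eigenbasis $\{e\}$ of $\rho_B$, with eigenvalues $\lambda_e$. In the same way, the decomposition of $\sigma$ gives an eigenbasis $\{f\}$ of $\sigma_B$, with eigenvalues $\mu_f$. The two bases are related by
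\begin{equation}\label{eq:overlap}
|\lambda_e-\mu_f|\,|\langle f|e\rangle|=|\ent f{\Delta_B}e|\le\eps.
\end{equation}
For $e=l\ten r$ and $e'=l'\ten r'$ in the same block, define
\[
u(e,e')=\lambda_{l\ten r'},\qquad v(e,e')=\lambda_{l'\ten r},\qquad\text{so that}\qquad u(e,e')\,v(e,e')=\lambda_e\lambda_{e'}.
\]
Define $u(f,f')$ and $v(f,f')$ likewise from $\sigma$. For $\tau>0$ put
\[
g_\tau(x)=\frac{\mathbf 1[x>\tau]}x,\qquad\Phi_\tau(\rho)=\rho_{AB}\,g_\tau(\rho_B)\,\rho_{BC}.
\]

\begin{lemma}\label{entries}
The operator $\Phi_\tau(\rho)$ is block diagonal, and for $e,e'$ in the same block,
\[
\ent e{\Phi_\tau(\rho)}{e'}=\mathbf 1[v(e,e')>\tau]\,\ent e\rho{e'},\qquad
\ent e{\Phi_\tau(\rho)^\dag}{e'}=\mathbf 1[u(e,e')>\tau]\,\ent e\rho{e'}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:marg}, the product $\ent e{\rho_{AB}}{e''}\ten\ent{e''}{\rho_{BC}}{e'}$ vanishes unless $e''=l'\ten r$. In that case it equals $\lambda_{e''}\ent l{\alpha_k}{l'}\ten\ent r{\beta_k}{r'}=\lambda_{e''}\ent e\rho{e'}$. This proves the first identity. The second is its adjoint.
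\end{proof}

Now fix basis vectors $e_0$ and $f_0$, and suppose that
\[
\lambda_{e_0}=1,\qquad\mu:=\mu_{f_0}\le1.
\]
For $e$ in the block of $e_0$, write $u(e)=u(e,e_0)$ and $v(e)=v(e,e_0)$. Let $u_{\min},v_{\min}\le1$ be their smallest values. For $f$ in the block of $f_0$, write $u(f)=u(f_0,f)$ and $v(f)=v(f_0,f)$. Then
\begin{equation}\label{eq:uv}
u(e)v(e)=\lambda_e,\qquad u(f)v(f)=\mu\mu_f.
\end{equation}
Call a threshold $\tau$ \emph{separated} if $|\ln(x/\tau)|\ge\frac1{12D}$ for every eigenvalue $x$ of $\rho_B$ or $\sigma_B$. We will use the elementary fact
\begin{equation}\label{eq:sep}
|\ln(x/y)|\ge\frac1{6D}\quad\Longrightarrow\quad|x-y|\ge\frac{\max\{x,y\}}{12D}.
\end{equation}

\begin{lemma}\label{lip}
If $\tau$ is separated and $\mu/2\le\tau\le2$, then
\[
\|\ent{f_0}{\Phi_\tau(\rho)-\Phi_\tau(\sigma)}{e_0}\|_1\lesssim\frac{D^3\eps}{\sqrt{\max\{\tau,v_{\min}\}}}.
\]
The same bound holds for $\Phi_\tau^\dag$, with $u_{\min}$ in place of $v_{\min}$.
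\end{lemma}
\begin{proof}
Put $g=g_\tau$ and $M=\max\{\tau,v_{\min}\}\le2$. We have
\[
\Phi_\tau(\rho)-\Phi_\tau(\sigma)=\Delta_{AB}\,g(\rho_B)\rho_{BC}+\sigma_{AB}\,g(\sigma_B)\Delta_{BC}+\sigma_{AB}\big(g(\rho_B)-g(\sigma_B)\big)\rho_{BC}.
\]
Insert the bases $\{e\}$ and $\{f\}$ between the factors. Each summand is a tensor product of an operator on $A$ and an operator on $C$, so trace norms multiply. Write $x=\lambda_e$ and $y=\mu_f$. By \eqref{eq:CS},
\[
\|\ent e{\rho_{BC}}{e_0}\|_1\le\sqrt x,\qquad\|\ent{f_0}{\sigma_{AB}}f\|_1\le\sqrt{\mu y}.
\]
The first of these entries vanishes unless $e$ has the same $L$-component as $e_0$, and then $x=v(e)\ge v_{\min}$.

A summand of the first term is at most $\eps g(x)\sqrt x\le\eps/\sqrt M$. A summand of the second is at most $\eps g(y)\sqrt{\mu y}\le\sqrt2\,\eps$. By \eqref{eq:overlap}, a nonzero summand of the third is at most
\[
\eps\sqrt{\mu xy}\;\frac{|g(x)-g(y)|}{|x-y|}.
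\]
If $x,y>\tau$, this equals $\eps\sqrt{\mu/(xy)}\le\eps\sqrt{2/M}$. Otherwise exactly one of $x,y$ exceeds $\tau$. Call it $z$, and note that $z\ge M$. By \eqref{eq:sep}, the summand is at most $12D\eps\sqrt\mu/z\le12D\eps\sqrt{2/M}$.

There are at most $3D^2$ summands, which proves the first claim. Exchanging $A$ and $C$ gives the second.
\end{proof}

The next lemma contains the main estimate.

\begin{lemma}\label{entry}
Write $\eps=\kappa^{2d-1}$ and suppose that $\kappa\le\frac12$. Then $\|\ent{f_0}\Delta{e_0}\|_1\lesssim D^3\kappa^d$.
\end{lemma}
\begin{proof}
The block $L_k\ten R_k$ of $e_0$ has dimension at most $D$. After exchanging $A$ and $C$ if necessary, we may assume $\dim L_k\le d$. Then $u(e)$ takes at most $d$ values, one of which is $1$. So one of the $d$ disjoint open intervals
\[
I_s=(\kappa^{2s+2},\kappa^{2s}),\qquad s=0,\dots,d-1,
\]
contains no value $u(e)$. Let $s$ be the least such index. Put
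\[
h=\max\{\mu,\kappa^{2d}\},\qquad\theta=\tfrac12\kappa^{2d-2}\ge\kappa^{2d}.
\]

\emph{Step 1: the thresholds.} Let $q_0=1$ if $\mu\ge\theta$, and $q_0=\kappa^{2(d-1-s)}$ if $\mu<\theta$. Choose $q\in[q_0/2,q_0]$ such that both $q$ and $p=h/q$ are separated. This is possible because the forbidden values of $\ln q$ have measure at most $4D\cdot\frac1{6D}<\ln2$. In both cases $\mu/2\le p,q\le2$ and $q\ge\theta$.

We claim that $\max\{p,u_{\min}\}\ge\theta$. If $\mu\ge\theta$, then $p\ge\mu\ge\theta$. If $\mu<\theta$, then $\kappa^{2d}\le h\le\theta$, and so
\begin{equation}\label{eq:pgap}
\kappa^{2s+2}\le p\le\kappa^{2s}.
\end{equation}
For $s\le d-2$ this gives $p\ge\theta$. For $s=d-1$, each of $I_0,\dots,I_{d-2}$ contains a value $u(e)$. Together with $1$ these are all the values, so $u_{\min}\ge\theta$. This proves the claim.

Put $\Psi(\rho)=\Phi_q(\rho)+\Phi_p(\rho)^\dag$. Lemma \ref{lip} gives
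\[
\|\ent{f_0}{\Psi(\rho)-\Psi(\sigma)}{e_0}\|_1\lesssim D^3\eps/\sqrt\theta\lesssim D^3\kappa^d.
\]
It remains to bound the same entry of $\rho-\Psi(\rho)$ and of $\sigma-\Psi(\sigma)$. Let
\[
w=1-\mathbf 1[u>p]-\mathbf 1[v>q]\in\{-1,0,1\}.
\]
If $w\ne0$, then $u/p$ and $v/q$ lie on the same side of $1$. Since $u$ and $v$ are eigenvalues and $pq=h$, separation and \eqref{eq:sep} give
\begin{equation}\label{eq:off}
w\neq0\quad\Longrightarrow\quad|uv-h|\ge\frac{\max\{uv,h\}}{12D}.
\end{equation}

\emph{Step 2: the remainder for $\rho$.} By Lemma \ref{entries} and \eqref{eq:CS},
\[
\|\ent{f_0}{\rho-\Psi(\rho)}{e_0}\|_1\le\sum_{e:\,w(e)\ne0}|\langle f_0|e\rangle|\sqrt{\lambda_e},
\]
where $e$ runs over the block of $e_0$. A term with $\lambda_e\le\kappa^{2d}$ is at most $\kappa^d$. Consider a term with $\lambda_e>\kappa^{2d}$.

We first show that $\max\{\lambda_e,\mu\}\ge\theta$. Suppose $\mu<\theta$, so that \eqref{eq:pgap} holds, and recall that $u(e)\notin I_s$. If $w(e)=1$, then $u(e)<p$, hence $u(e)\le\kappa^{2s+2}$. This gives $\lambda_e\le\kappa^{2s+2}q_0=\kappa^{2d}$, which we have excluded. So $w(e)=-1$. Then $u(e)>p$, hence $u(e)\ge\kappa^{2s}$, and $\lambda_e\ge\kappa^{2s}q_0/2=\theta$.

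Next, either $h=\mu$ or $\mu<h<\lambda_e$. In both cases \eqref{eq:uv} and \eqref{eq:off} give $|\lambda_e-\mu|\ge\max\{\lambda_e,\mu\}/(12D)$. By \eqref{eq:overlap}, the term is at most
\[
\frac{12D\eps}{\sqrt{\max\{\lambda_e,\mu\}}}\le\frac{12D\eps}{\sqrt\theta}\lesssim D\kappa^d.
\]

\emph{Step 3: the remainder for $\sigma$.} In the same way,
\[
\|\ent{f_0}{\sigma-\Psi(\sigma)}{e_0}\|_1\le\sum_{f:\,w(f)\ne0}\sqrt{\mu\mu_f}\,|\langle f|e_0\rangle|.
\]
We have $\mu_f|\langle f|e_0\rangle|^2\le\ent{e_0}{\sigma_B}{e_0}\le1+\eps\le2$. So if $\mu\le\kappa^{2d}$, each term is at most $\sqrt2\kappa^d$. Otherwise $h=\mu$, and \eqref{eq:uv} and \eqref{eq:off} give $|\mu_f-1|\ge\max\{\mu_f,1\}/(12D)$. By \eqref{eq:overlap}, each term is then at most $12D\eps\le12D\kappa^d$.

Each of the two sums has at most $D$ terms. This completes the proof.
\end{proof}

\subsection{The optimal exponent}

\begin{proof}[\bf Proof of Theorem \ref{main}]
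Let $\rho,\sigma$ be invertible chains with $\eps_{AB},\eps_{BC}\le\eps$. Since $\|\Delta\|_1\le\sum_{e,f}\|\ent f\Delta e\|_1$, it suffices to bound each of the $D^2$ entries by $O(D^3\eps^\gamma)$.

Fix $e_0$ and $f_0$. After exchanging $\rho$ and $\sigma$ and taking adjoints if necessary, we may assume $\lambda:=\lambda_{e_0}\ge\mu_{f_0}$. Define $\kappa$ by $\eps=\lambda\kappa^{2d-1}$. Then
\[
\lambda\kappa^d=\lambda^{1-\gamma}\eps^\gamma\le\eps^\gamma.
\]
If $\kappa\le\frac12$, Lemma \ref{entry} applied to $\rho/\lambda$ and $\sigma/\lambda$ bounds the entry by $O(D^3\lambda\kappa^d)$. If $\kappa>\frac12$, write $\Delta=\sigma^{1/2}X+X\rho^{1/2}$ with $X=\rho^{1/2}-\sigma^{1/2}$. H\"older's inequality and Lemma \ref{root} give
\[
\|\ent{f_0}\Delta{e_0}\|_1\le\big(\sqrt{\mu_{f_0}}+\sqrt\lambda\big)\|X\|_2\le6\sqrt{\lambda\eps}\le6\sqrt2\,\lambda\kappa^d.
\]
This proves the upper bound.

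For the lower bound with $d\ge2$, use Lemma \ref{stair} with $t=(\eps/7)^{1/(2d-1)}\le\frac12$, and embed $\mathbb C^{d^2}$ in $\mathbb C^D$. For $d=1$, take product states that differ only on $A$.
\end{proof}

\section{Dimension-independent continuity}

We first find an operator $T$ on $AB$ that almost solves the equation $\Delta=T\rho+\sigma T$ on $ABC$. It comes from an average of rotated Petz maps, a tool from recoverability theory \cite{Wil15,JRSWW18}. We then cut off $T$ with the resolvent of an operator whose real part is $T^\dag T$. This step is modelled on the complex-analytic proof of Kolmogorov's weak-type inequality for conjugate functions \cite[Chapter III]{Kat04}.

Throughout this section $\rho$ and $\sigma$ are invertible chains, and $\eps_{AB},\eps_{BC}\le\eps$.

\subsection{Useful lemmata}

\begin{lemma}\label{sylv}
There is an operator $T=T(\rho,\sigma)$ on $AB$ such that $E=\Delta-T\rho-\sigma T$ satisfies
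\[
\|E\|_1\le\eps_{BC},\qquad\|\tr_CE\|_1\le\eps_B.
\]
Moreover $T(\sigma,\rho)=-T^\dag$, and both $\|T\rho^{1/2}\|_2^2$ and $\|\sigma^{1/2}T\|_2^2$ are at most $8\eps_{AB}$.
\end{lemma}
\begin{proof}
For $z\in\mathbb C$ let $V_z=\rho_{AB}^z\rho_B^{-z}$, $W_z=\sigma_{AB}^z\sigma_B^{-z}$ and $U_z=W_zV_z^{-1}$. Suppose $\re z=\frac12$. Then
\[
V_z^\dag=V_{z-1}^{-1},\qquad\tr_AV_z^\dag V_z=I_B,\qquad V_z\rho_{BC}V_z^\dag=\rho,
\]
where the last identity follows from \eqref{eq:marg}. The same holds for $W_z$ and $\sigma$. Consequently
\begin{equation}\label{eq:twist}
W_z\Delta_{BC}V_z^\dag=U_z\rho-\sigma U_{z-1}.
\end{equation}
For $X$ on $BC$, we have $\|W_zX\|_2=\|V_zX\|_2=\|X\|_2$, where the last norm is taken on $BC$. Factor $\Delta_{BC}=X_1X_2^\dag$ with $\|X_i\|_2^2=\eps_{BC}$. H\"older's inequality shows that \eqref{eq:twist} has trace norm at most $\eps_{BC}$. Its partial trace over $C$ is $W_z\Delta_BV_z^\dag$, which likewise has trace norm at most $\eps_B$.

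Let $\E$ denote the average over $z=\frac12+i\tau$, where $\tau\in\mathbb R$ has density $1/\cosh(\pi\tau)$. For real $x$ we have $\E e^{i\tau x}=1/\cosh(x/2)$. Hence $\E\tau^2=\frac14$ and $\E(e^{zx}+e^{(z-1)x})=2$. The function $U_z$ is a finite sum of exponentials $e^{zx}$ with matrix coefficients, so $\E U_z+\E U_{z-1}=2U_0=2I$. Define
\[
T=I-\E U_z=\E U_{z-1}-I.
\]
The average of \eqref{eq:twist} is $(I-T)\rho-\sigma(I+T)=E$, which gives both bounds on $E$. Exchanging $\rho$ and $\sigma$ replaces $U_z$ by $U_z^{-1}=U_{z-1}^\dag$, and hence $T$ by $-T^\dag$.

Finally,
\[
(I-U_z)\rho_{AB}^z=(\rho_{AB}^z-\sigma_{AB}^z)-W_z(\rho_B^z-\sigma_B^z).
\]
For $x,y>0$ we have $|x^z-y^z|\le2|z|\,|\sqrt x-\sqrt y|$. Expanding in eigenbases gives $\|X^z-Y^z\|_2\le2|z|\,\|X^{1/2}-Y^{1/2}\|_2$ for $X,Y>0$. By Lemma \ref{root},
\[
\|T\rho^{1/2}\|_2\le\E\|(I-U_z)\rho_{AB}^z\|_2\le2\E|z|\,\big(\sqrt{\eps_{AB}}+\sqrt{\eps_B}\big)\le\sqrt{8\eps_{AB}}.
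\]
The bound on $\sigma^{1/2}T$ follows by exchanging $\rho$ and $\sigma$.
\end{proof}

By this symmetry, each bound on $\|T\rho\|_1$ below also holds for $\|\sigma T\|_1$. We will use
\begin{equation}\label{eq:split}
\|\Delta\|_1\le\eps+\|T\rho\|_1+\|\sigma T\|_1,\qquad\rho T^\dag=\Delta-E^\dag-T^\dag\sigma.
\end{equation}
Define the following operators on $AB$, for $0<t\le1$:
\[
K=I+T,\qquad N=I-K^\dag(I-T)=T-T^\dag+T^\dag T,\qquad R_t=t^2(N+t^2)^{-1}.
\]
The inverse exists because $\re N=T^\dag T\ge0$. From $(I-T)\rho=\sigma K+E$ we get $N\rho=\rho-K^\dag\sigma K-K^\dag E$. Subtracting the adjoint gives
\begin{equation}\label{eq:G}
G:=N\rho-\rho N^\dag=E^\dag K-K^\dag E.
\end{equation}
Multiplying $G=(N+t^2)\rho-\rho(N^\dag+t^2)$ by $R_t$ on the left and $R_t^\dag$ on the right gives
\begin{equation}\label{eq:move}
\rho R_t^\dag=R_t\rho+t^{-2}R_tGR_t^\dag.
\end{equation}

\begin{lemma}\label{resolvent}
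For $0<t\le1$, the operator $R=R_t$ satisfies
\begin{gather}
\|R\|\le1,\qquad\|TR\|,\ \|TR^\dag\|\le t/2,\qquad\|TRT^\dag\|\le t^2,\label{eq:norms}\\
\|TR\rho^{1/2}\|_2^2\le\tfrac t2\eps_{AB}+2\eps_B,\qquad\|T\rho-TR\rho\|_1\le7\eps/t.\label{eq:cut}
\end{gather}
\end{lemma}
\begin{proof}
The real part of $R^\dag(N+t^2)R=t^2R^\dag$ is
\begin{equation}\label{eq:energy}
R^\dag T^\dag TR+t^2R^\dag R=t^2\re R.
\end{equation}
For a unit vector $\xi$, this gives $\|TR\xi\|^2\le t^2(\|R\xi\|-\|R\xi\|^2)$. Hence $\|R\|\le1$ and $\|TR\|\le t/2$. Evaluating \eqref{eq:energy} on $T^\dag\xi$ gives $\|TRT^\dag\xi\|^2\le t^2\|TRT^\dag\xi\|$. The same argument applies to $N^\dag$ and $R^\dag$. This proves \eqref{eq:norms}. In particular $\|KR\|,\|KR^\dag\|\le\frac32$.

Since $RN=t^2(I-R)$, equation \eqref{eq:energy} also gives
\[
H:=\|TR\rho^{1/2}\|_2^2+t^2\|(I-R)\rho^{1/2}\|_2^2=\re\tr(RN\rho).
\]
The operators $R$ and $N$ commute, and $N\rho+\rho N=G+2\rho T^\dag T$. Together with \eqref{eq:split}, this yields
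\[
\tr(RN\rho)=\tfrac12\tr(RG)+\tr\big(TR(\Delta-E^\dag)\big)-\tr(TRT^\dag\sigma).
\]
The last trace has nonnegative real part, because $\re R\ge0$. The operators $R,T,K$ act on $AB$, so in the other two traces we may replace $\Delta$ by $\Delta_{AB}$ and $E$ by $\tr_CE$. Therefore
\[
H\le\tfrac32\eps_B+\tfrac t2(\eps_{AB}+\eps_B)\le\tfrac t2\eps_{AB}+2\eps_B\le\tfrac52\eps.
\]
This proves the first bound in \eqref{eq:cut}. For the second, \eqref{eq:move} gives
\[
T\rho-TR\rho=t^{-2}TRGR^\dag+T\rho(I-R)^\dag.
\]
By \eqref{eq:G} and \eqref{eq:norms}, the first term has trace norm at most
\[
t^{-2}\eps\big(\|TR\|\,\|KR^\dag\|+\|TRK^\dag\|\big)\le\tfrac94\eps/t.
\]
The second has trace norm at most $\|T\rho^{1/2}\|_2\sqrt H/t\le\sqrt{20}\,\eps/t$.
\end{proof}

\subsection{The exponent $2/3$}

\begin{proof}[\bf Proof of Theorem \ref{main-2}]
By the symmetry between $A$ and $C$, we may assume $\eps_{AB}\le\eps_{BC}=\eps$. If $\eps=0$, then $\rho=\sigma$, so let $\eps>0$. Since $\|TR_t\rho\|_1\le\|TR_t\rho^{1/2}\|_2$, equations \eqref{eq:split} and \eqref{eq:cut} give
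\[
\|\Delta\|_1\le\sqrt{2t\eps_{AB}}+\sqrt{8\eps_B}+15\eps_{BC}/t\qquad(0<t\le1).
\]
If $\eps_{AB}\le\eps_{BC}^2$, take $t=1$. Otherwise take $t=(\eps_{BC}^2/\eps_{AB})^{1/3}$. The first and last terms then add up to at most $17\eps_{BC}$ or $17(\eps_{AB}\eps_{BC})^{1/3}$, respectively. The converse is Lemma \ref{cz}.
\end{proof}

\subsection{A logarithmic gain}

The operators $TR_t\rho^{1/2}$ at different scales are almost orthogonal, so averaging them improves the bound. For $j\ge0$, put $t_j=2^{-j}$ and abbreviate $R_{t_j}$ to $R_j$.

\begin{lemma}\label{square}
For every unit vector $w$ there are numbers $c_j(w)\ge0$ with $\sum_jc_j(w)^2\le12$ such that
\[
\|TR_jw\|\le t_jc_j(w),\qquad\|TR_jR_kw\|\le t_jc_j(w)\quad(k\le j).
\]
\end{lemma}
\begin{proof}
Let $F(s)=\|Te^{-sN}w\|$. Since $\frac{d}{ds}\|e^{-sN}w\|^2=-2F(s)^2$, we have $\int_0^\infty F^2\le\frac12$.

Now $R_j=\int_0^\infty t_j^2e^{-t_j^2s}e^{-sN}ds$. The product $R_jR_k$ has the same form, with the convolution of the two kernels. For $k\le j$ this convolution is at most
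\[
t_j^2e^{-t_j^2s/2}\int_0^s t_k^2e^{-t_k^2r/2}dr\le2t_j^2e^{-t_j^2s/2}.
\]
So both bounds hold with $c_j=2\int_0^\infty\phi_jF$, where $\phi_j(s)=t_je^{-t_j^2s/2}$. The Gram matrix of the $\phi_j$ in $L^2(0,\infty)$ has entries $2t_jt_k/(t_j^2+t_k^2)\le2^{1-|j-k|}$, so its norm is at most $6$. Hence $\sum_jc_j^2\le4\cdot6\cdot\frac12$.
\end{proof}

\begin{lemma}\label{orth}
For every $J\ge1$, $\ \big\|\sum_{j=0}^{J-1}TR_j\rho^{1/2}\big\|_2^2\lesssim\eps$.
\end{lemma}
\begin{proof}
The left side is at most $2\sum_{k\le j}|\tr(TR_j\rho R_k^\dag T^\dag)|$. By \eqref{eq:move} and \eqref{eq:split},
\[
\tr(TR_j\rho R_k^\dag T^\dag)=\tr\big(TR_jR_k(\Delta-E^\dag)\big)-\tr(TR_jR_kT^\dag\sigma)+t_k^{-2}\tr(TR_jR_kGR_k^\dag T^\dag).
\]
We sum each of the three terms over $k\le j$.

The first term is at most $t_j\eps$ in absolute value, and $\sum_j(j+1)t_j=4$.

For the second term, write $T=Q|T|$ with $Q$ unitary on $AB$. Then
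\[
\tr(\rho|T|)+\tr(\sigma|T^\dag|)=\tr\big(Q^\dag(\Delta-E)\big)\le2\eps.
\]
The operator $Y=TR_jR_j^\dag T^\dag$ satisfies $Y\le TT^\dag$ and $\|Y\|\le t_j^2/4$. Operator monotonicity of the square root gives $Y\le\frac{t_j}2Y^{1/2}\le\frac{t_j}2|T^\dag|$, so $\|\sigma^{1/2}TR_j\|_2^2\le t_j\eps$. The second term is thus at most
\[
\|\sigma^{1/2}TR_j\|_2\,\|\sigma^{1/2}T\|_2\le\sqrt{8t_j}\,\eps,
\]
whose sum over $k\le j$ is $O(\eps)$.

For the third term, use the singular value decomposition of $E$ in \eqref{eq:G}. It writes $G$ as a linear combination of operators $|\xi\rangle\langle\xi'|$, with coefficients of total absolute value at most $2\eps$. Here $\xi\in\{w,\,w+T^\dag w\}$ and $\xi'\in\{w',\,w'+T^\dag w'\}$ for unit vectors $w,w'$. By Lemma \ref{square} and \eqref{eq:norms},
\[
\|TR_jR_k\xi\|\le t_j(c_j(w)+t_k),\qquad\|TR_k\xi'\|\le t_k(c_k(w')+t_k).
\]
So each such operator contributes at most
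\[
\sum_{k\le j}2^{k-j}(c_j(w)+t_k)(c_k(w')+t_k).
\]
This is $O(1)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main-3}]
Average the second bound in \eqref{eq:cut} over $t_0,\dots,t_{J-1}$. Lemma \ref{orth} gives
\[
\|T\rho\|_1\le\frac1J\Big\|\sum_{j<J}TR_j\rho^{1/2}\Big\|_2+\frac1J\sum_{j<J}\frac{7\eps}{t_j}\lesssim\frac{\sqrt\eps+2^J\eps}J.
\]
Taking $J=\lceil\frac12\log_2(1/\eps)\rceil$ and using \eqref{eq:split} proves the upper bound.

For the lower bound, apply Lemma \ref{stair} with $t=\frac12$ and the least $d$ such that $14\cdot4^{-d}\le\eps$. Then $d\ge2$, $d\lesssim\log(1/\eps)$ and $2^{-d}\ge\sqrt{\eps/56}$.
\end{proof}

\section{Tomography from non-adaptive measurements of marginals}

In this section the constants may depend on $d_A,d_B,d_C$. The lower bound uses Le Cam's two-point method with a random change of basis. Random bases are a standard device against non-adaptive measurements; see, for example, \cite{CHLLS23}.

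\begin{proof}[\bf Proof of Theorem \ref{main-4}]
For the upper bound, measure half of the $n$ copies with a fixed informationally complete POVM on $AB$, and the other half with one on $BC$. With probability at least $2/3$, linear inversion estimates both marginals within $O(n^{-1/2})$. The set of Markov chains is compact, so we can output a chain that minimizes the larger of the two distances from its marginals to the estimates. Its marginals are within $O(n^{-1/2})$ of the true ones. By Theorem \ref{main}, its error is $O(n^{-\gamma/2})$. Finally, $2/\gamma=4-2/d$.

For $d=1$, the lower bound $\Omega(\eta^{-2})$ is the cost of estimating the bias of a classical bit $A$. Let $d\ge2$, and take $\rho,\sigma$ from Lemma \ref{stair} with $t^d=40d^{3/2}\eta$. If $D>d^2$, choose a unit vector $e\perp L\ten R$ in $\cH_B$, and replace each state by its equal mixture with $\frac{I_2}2\ten\proj e\ten\frac{I_2}2$. By Lemma \ref{HJPW}, the states remain Markov chains. In either case,
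\[
\|\rho-\sigma\|_1>2\eta,\qquad\eps_{AB},\eps_{BC}\le\eps:=7t^{2d-1}=\Theta(\eta^{2-1/d}).
\]
Write $\rho_{AB}=\sum_{x=0,1}\proj x\ten\rho_x$. By construction, $\rho_x\ge cP_x$ for an absolute constant $c>0$ and a projection $P_x$ of rank $r$. Here $r=1$ if $D=d^2$, and $r=2$ otherwise.

Conjugate both states by the same Haar-random unitary $W$ on $B$. Since $A$ is classical, any POVM on $AB$ can be simulated by measuring $x$ and then applying a rank-one POVM $\{w_{xy}\proj{\phi_{xy}}\}_y$ on $B$, with unit vectors $\phi_{xy}$ and $\sum_yw_{xy}=D$. Let $p$ and $q$ be the probabilities of the outcome $(x,y)$ under the two states. Then
\[
|p-q|\le w_{xy}\eps,\qquad p\ge c\,w_{xy}X,\qquad\text{where }X=\ent{\phi_{xy}}{WP_xW^\dag}{\phi_{xy}}.
\]
Therefore
\[
(\sqrt p-\sqrt q)^2\le\min\Big\{|p-q|,\frac{(p-q)^2}p\Big\}\le w_{xy}\min\Big\{\eps,\frac{\eps^2}{cX}\Big\}.
\]
The variable $X$ has the $\mathrm{Beta}(r,D-r)$ distribution. So the expected squared Hellinger distance between the outcome distributions is $O(\eps^2\log(1/\eps))$ if $r=1$, and $O(\eps^2)$ if $r=2$. The same holds for a POVM on $BC$.

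The $n$ POVMs do not depend on $W$, and the squared Hellinger distance is subadditive over independent outcomes. Hence, for some $W$, the two distributions of all $n$ outcomes are at squared Hellinger distance $O(n\eps^2\log(1/\eps))$ or $O(n\eps^2)$, respectively. A successful scheme distinguishes the two rotated chains with probability at least $2/3$, so this distance is $\Omega(1)$. Since $\eps^{-2}=\Theta(\eta^{-(4-2/d)})$, the theorem follows.
\end{proof}

\section{Multipartite quantum Markov chains}

The reduction to three sites rests on the fact that recovery channels on different sites commute. This fact has been used to merge marginals in \cite{KFM16,Kim16}.

\begin{proof}[\bf Proof of Theorem \ref{main-5}]
Fix $3\le k\le m-1$. The Markov property of $\rho$ gives a channel $\mathcal V$ from site $k-1$ to the sites $[1,k-1]$ such that $\mathcal V(\rho_{[k-1,j]})=\rho_{[1,j]}$ for all $j\ge k-1$. The Markov property of $\sigma$ gives a channel $\mathcal W$ from site $k$ to the sites $[k,k+1]$ such that $\mathcal W(\sigma_{[i,k]})=\sigma_{[i,k+1]}$ for all $i\le k$. The two channels act on different sites, so they commute. Hence
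\[
\Delta_{[1,k+1]}=\mathcal W(\Delta_{[1,k]})+\mathcal V(\Delta_{[k-1,k+1]})-\mathcal V\mathcal W(\Delta_{[k-1,k]}).
\]
Channels contract the trace norm of Hermitian operators, so $\eps_{[1,k+1]}\le\eps_{[1,k]}+2\eps_{[k-1,k+1]}$. Induction on $k$ proves the first claim.

The marginal of a chain on three consecutive sites is a tripartite Markov chain, so Theorem \ref{main} gives the second claim. For optimality, append sites in a fixed product state to the chains that attain the lower bound of Theorem \ref{main}.
\end{proof}

\begin{rem}
Theorems \ref{main-2} and \ref{main-3} extend in the same way. Suppose that the marginals on two adjacent sites are $\eps$-close, with $\eps\le\frac12$. Then, in any dimension, $\|\rho-\sigma\|_1=O(m\sqrt\eps/\log(1/\eps))$. If the one-site marginals agree, this improves to $O(m\eps^{2/3})$.
\end{rem}

\end{document}
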